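# A short proof of the limit theorems for stochastic approximation with fast Markov switching

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin, Ion and Krishnamurthy studied constant-step stochastic approximation driven by stationary noise and an independent, rapidly switching finite Markov chain. We give a short elementary proof of their convergence theorem. If the update is continuous and locally bounded, the noise satisfies their averaging condition, and the mean differential equation has unique global solutions, then the interpolated iterates converge to the solution of that equation. Local boundedness is used but not stated in the original, and the theorem fails if it is simply omitted. The proof rests on one averaging lemma that holds simultaneously for all slowly moving sequences. Under their further smoothness, dependence and stability conditions, the same lemma leads to the diffusion limit of the scaled errors. The published covariance of that limit is incorrect in general. We give a counterexample and prove the theorem with the correct covariance.

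**Keywords** Stochastic approximation · Markov switching · Averaging · Diffusion limit

**Mathematics Subject Classification** 62L20 · 60J10 · 60F17 · 34C29

## 1 Introduction

### 1.1 Motivation

A recursive estimator with a small step size cannot follow an environment that changes every few steps, as a rapidly fading channel does. It responds only to the average over the regimes. Yin, Ion and Krishnamurthy [15] made this precise in two theorems: the iterates follow an averaged ordinary differential equation (ODE) [15, Theorem 1], and the scaled errors near its equilibrium follow a linear diffusion [15, Theorem 4].

Their proofs use asymptotic expansions for the chain, a tightness criterion, the Skorohod representation, blocks of growing length and, for the diffusion, a truncated martingale problem. We avoid all of these by means of one observation. On a block of *fixed* length, any slowly moving sequence in a ball stays close to one of finitely many points. The averaging error can therefore be bounded by a quantity that does not involve the sequence at all. This bound applies both to the iterates and to the scaled errors, and it needs no information about how they depend on the noise.

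The complete proof of the convergence theorem consists of Lemma 1, Lemma 2 and Sect. 3.1.2. Its tools are second moments, the geometric convergence of a finite chain, and the Arzelà–Ascoli theorem.

Two points in [15] need attention.

- The convergence theorem needs a local bound on the update. We assume the bound that is used in [15, (3.7)]. Section 5.1 shows that some such condition is necessary.
- The diffusion theorem is false as printed, because its covariance omits the fluctuations of the chain (Sect. 5.2). We prove the corrected statement.

Both results hold however the perturbation parameter of the chain tends to zero with the step size.

### 1.2 Perspective

*Weak convergence versus pathwise averaging.* The method of [15] is that of Kushner and Yin [11]. It is also used for fast chains in [6]. Freezing the slow variable and passing to the limit by compactness is older: see Krasnosel'skii and Krein [9], Khasminskii [7] for random equations, and [12] for a deterministic version with weak hypotheses. Finite partitions of the state space appear in [11,15].

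The closest pathwise treatment we know is that of Korepanov, Kosloff and Melbourne [8]. They control the error by an order function, which is a supremum over frozen states, and they require a Lipschitz update. Here the update is only continuous, and the noise need not be ergodic. Our contribution is to arrange these classical ideas so that, under the weak hypotheses of [15], one short estimate does the averaging for both theorems.

*Context.* Our error bound uses the perturbed Liapunov function of [10,15], and we claim no novelty for it. For the noise sums we use Gordin's martingale decomposition [4] with Hannan's projections [5]. Related limit theorems for processes sampled by a Markov chain are in [13]. Treating the errors as a continuous image of the noise sums goes back at least to Walk [14]. More recently, Zhang and Xie [16] obtained quantitative Gaussian approximations for contractive recursions with Markov noise, and Borkar [2] discussed non-ergodic noise.

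### 1.3 Outline

Section 2 sets up the model. Section 3 proves the convergence theorem. Section 4 proves the error bound and the corrected diffusion limit. Section 5 gives the two counterexamples.

## 2 Problem formulation and algorithm

A prime denotes transpose. The letter $K$ denotes a constant that may change from line to line and depends on neither the step size nor the time index.

### 2.1 Markov chain $\theta_n$

**(A1)** The chain $\{\theta_n\}$ has state space $\mathcal M=\{1,\dots,m_0\}$ and transition matrix $P^\varepsilon=P+\varepsilon Q$. Here $P$ is an irreducible aperiodic transition matrix and $Q$ is a generator. The initial law is arbitrary.

Let $\nu$ be the stationary law of $P$. For $r\ge0$ put $\pi_r(i,j)=\nu_i(P^r)_{ij}$ and $\pi_{-r}(i,j)=\pi_r(j,i)$.

**Lemma 1** *Assume* (A1). *Fix $r\ge 0$ and $i,j\in\mathcal M$, and put $\chi_k=I_{\{\theta_k=i,\ \theta_{k+r}=j\}}-\pi_r(i,j)$. If the random vectors $\{a_k\}$ are independent of the chain and $E|a_k|^2\le1$, then for all $m\ge0$ and $L\ge1$,*

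$$E\Big|\frac1L\sum_{k=m}^{m+L-1}a_k\chi_k\Big|^2\le K\Big(\varepsilon+\frac1L\Big),$$

*where $K$ depends only on $P$, $Q$ and $r$.*

*Proof* There is $\lambda\in(0,1)$ with $P^n=\mathbb 1\nu+O(\lambda^n)$. Since $Q\mathbb 1=0$, we have $QP^n=O(\lambda^n)$. Hence, uniformly in $n$,

$$(P^\varepsilon)^n-P^n=\varepsilon\sum_{k=0}^{n-1}(P^\varepsilon)^kQP^{n-1-k}=O(\varepsilon).$$

For $l\ge k+r$, the Markov property now gives $E[\chi_l\mid\theta_0,\dots,\theta_{k+r}]=O(\varepsilon+\lambda^{l-k-r})$. Thus $|E\chi_k\chi_l|\le K(\varepsilon+\lambda^{|k-l|})$ for all $k,l$. Expand the square and use independence. □

Section 3 needs only the case $r=0$, $i=j$, in which $\chi_k=I_{\{\theta_k=i\}}-\nu_i$.

### 2.2 Stochastic approximation algorithm

For a measurable $f:\mathbb R^d\times\mathbb R^d\times\mathcal M\to\mathbb R^d$ and a step size $\mu>0$, the algorithm is

$$x_{n+1}=x_n+\mu f(x_n,\xi_n,\theta_n).\tag{2.1}$$

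The starting point $x_0$ does not depend on $\mu$ and may be random. We assume only that $\varepsilon=\varepsilon(\mu)\to0$ as $\mu\to0$, and we realize all the chains on one probability space. Write $E_n$ for conditional expectation given $x_0,\xi_0,\dots,\xi_{n-1},\theta_0,\dots,\theta_n$.

## 3 Convergence analysis

### 3.1 Mean dynamics: ODE limit

Put $x^\mu(t)=x_{\lfloor t/\mu\rfloor}$, and define

$$\widehat f(x,i)=Ef(x,\xi_0,i),\qquad \overline f(x)=\sum_i\nu_i\widehat f(x,i).$$

**(A2)**

(a) The function $f$ is continuous in $x$. For each ball $B$, the values $f(x,\xi_n,i)$ with $x\in B$ are bounded by a constant.

(b) The sequence $\{\xi_n\}$ is stationary and independent of the chain. For all $x,i,m$, as $n\to\infty$,

$$\frac1n\sum_{k=m}^{m+n-1}E_mf(x,\xi_k,i)\to\widehat f(x,i)\quad\text{in probability}.\tag{3.1}$$

(c) From every initial point, the equation $\dot x=\overline f(x)$ has exactly one solution on $[0,\infty)$.

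**Theorem 1** *Assume* (A1) *and* (A2), *and let $x(\cdot)$ solve $\dot x=\overline f(x)$ with $x(0)=x_0$. Then for every $T>0$,*

$$\sup_{t\le T}|x^\mu(t)-x(t)|\to0\quad\text{in probability as }\mu\to0.$$

*In particular, $x^\mu(\cdot)$ converges weakly to $x(\cdot)$ in $D([0,\infty):\mathbb R^d)$.*

*Remark 1* The bound in (A2)(a) is the one used in the proof of [15, Lemma 2]. For bounded noise, as assumed there, it is automatic when $f$ is jointly continuous. The other conditions are those of [15]. By bounded convergence, $\overline f$ is continuous.

#### 3.1.1 Averaging along slow sequences

Fix a closed ball $B$ and $T>0$. Call a finite sequence *slow* if it lies in $B$ and its consecutive terms are at most $\mu^{1/3}$ apart.

**Lemma 2** *Assume* (A1), *and let $h$ satisfy* (A2)(a),(b) *in place of $f$. Put $G_k(z)=h(z,\xi_k,\theta_k)-\overline h(z)$ and*

$$\eta_m^\mu=\sup\Big|\mu\sum_{k=m}^{n-1}G_k(z_k)\Big|,$$

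*where the supremum is over $m\le n\le m+T/\mu$ and all slow sequences $z_m,\dots,z_{n-1}$. Then $\sup_mE\eta_m^\mu\to0$ as $\mu\to0$.*

*Proof* First fix $y\in B$, and write

$$G_k(y)=\sum_ih(y,\xi_k,i)\big(I_{\{\theta_k=i\}}-\nu_i\big)+\sum_i\nu_i\big(h(y,\xi_k,i)-\widehat h(y,i)\big).$$

Lemma 1 controls averages of the first sum. For the second, fix $i$ and put $a_k=h(y,\xi_k,i)-\widehat h(y,i)$ and $s_L=E|a_0+\dots+a_{L-1}|^2$. Stationarity, (3.1) and bounded convergence give

$$s_{L+1}-s_L=E|a_0|^2+2E\Big[a_0'\sum_{k=1}^LE_1a_k\Big]=o(L),$$

so $s_L=o(L^2)$. Therefore, for every block $J$ of $L$ consecutive indices,

$$E\Big|\frac1L\sum_{k\in J}G_k(y)\Big|\le K\sqrt\varepsilon+\gamma_L(y),\tag{3.2}$$

where $\gamma_L(y)$ depends on neither $J$ nor $\mu$ and tends to $0$ as $L\to\infty$.

Next take $\delta>0$ and a finite $\delta$-net $\mathcal N\subset B$. Let

$$\omega_k(\delta)=\max_i\ \sup_{y,z\in B,\ |y-z|\le2\delta}\big(|h(z,\xi_k,i)-h(y,\xi_k,i)|+|\overline h(z)-\overline h(y)|\big).$$

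Cut the indices from $m$ onward into blocks of length $L$. Once $L\mu^{1/3}\le\delta$, a slow sequence stays within $2\delta$ of a single point of $\mathcal N$ on each block $J$. Hence

$$\Big|\sum_{k\in J}G_k(z_k)\Big|\le\sum_{k\in J}\omega_k(\delta)+\sum_{y\in\mathcal N}\Big|\sum_{k\in J}G_k(y)\Big|.$$

The right side does not involve the sequence. There are at most $T/(\mu L)$ complete blocks, and a final incomplete block contributes at most $K\mu L$ to $\eta^\mu_m$. By (3.2) and stationarity,

$$\sup_mE\eta^\mu_m\le T\,E\omega_0(\delta)+T\sum_{y\in\mathcal N}\big(K\sqrt\varepsilon+\gamma_L(y)\big)+K\mu L.$$

Let $\mu\to0$, then $L\to\infty$, then $\delta\to0$. In the last step $E\omega_0(\delta)\to0$ by uniform continuity on $B$ and bounded convergence. □

#### 3.1.2 Characterization of the limit

*Proof of Theorem 1* Apply Lemma 2 with $h=f$ and $m=0$. Every sequence $\mu\to0$ has a subsequence along which, almost surely, $\eta_0^\mu\to0$ for every ball centered at $0$ with integer radius. It suffices to prove uniform convergence at each such outcome.

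Choose one of these balls $B$ whose interior contains $x([0,T])$. Let $\tau^\mu$ be the minimum of $T$ and the first exit time of $x^\mu$ from $B$. Before that exit the iterates move by at most $K\mu$ per step, so they form a slow sequence for small $\mu$. Thus

$$\sup_{t\le\tau^\mu}\Big|x^\mu(t)-x_0-\int_0^t\overline f(x^\mu(s))\,ds\Big|\le\eta_0^\mu+K\mu\to0.\tag{3.3}$$

The integrals, stopped at $\tau^\mu$, have a common Lipschitz constant. By Arzelà–Ascoli, every subsequence has a further one along which $\tau^\mu\to\tau$ and $x^\mu(\cdot\wedge\tau^\mu)$ converges uniformly to a continuous function $y$. By (3.3), $y$ solves the ODE on $[0,\tau]$. It extends to a global solution by (A2)(c), so $y=x$ on $[0,\tau]$.

It follows that $x^\mu(\tau^\mu)\to x(\tau)$, which is an interior point of $B$. Hence $\tau^\mu=T$ eventually, and $x^\mu\to x$ uniformly on $[0,T]$. □

## 4 Rate of convergence

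We now use part of condition (A3) of [15]. If $x_0$ is random, we take $(x_0,\{\xi_n\})$ to be independent of the chain and assume $EV(x_0)<\infty$ for the function $V$ below.

**(A3)**

(a) There is $x_*$ with $\widehat f(x_*,i)=0$ for every $i$.

(b) The function $f$ is $C^2$ in $x$, and $f_{xx}$ is uniformly bounded.

(c) There is a $C^3$ function $V\ge0$, tending to infinity with $|x|$, whose second and third derivatives are bounded. For some $\lambda_0>0$,

$$|V_x(x)|^2+|f(x,\xi,i)|^2\le K(1+V(x)),\qquad V_x'(x)\widehat f(x,i)\le-\lambda_0V(x).$$

(d) With $\Gamma_j(x,i)=V_x'(x)[f(x,\xi_j,i)-\widehat f(x,i)]$, for all $n,x,i$,

$$\sum_{j\ge n}|E_nf(x,\xi_j,i)-\widehat f(x,i)|\le K(1+V^{1/2}(x)),\qquad\sum_{j\ge n}|E_n\nabla_{xx}\Gamma_j(x,i)|\le K.\tag{4.1}$$

We use regular conditional distributions. By continuity and Fatou's lemma, (4.1) then holds for all $x$ outside a single null set.

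### 4.1 Error bounds

The following bound contains Theorems 2 and 3 of [15].

**Theorem 2** *Under* (A1)–(A3), *for all small $\mu$ and all $n$,*

$$EV(x_n)\le K\big(1-\tfrac34\lambda_0\mu\big)^n+K\mu.$$

*Proof* By independence we may fix the whole path of the chain. No constant below depends on that path. Put $U_n(x)=\sum_{j\ge n}E_n\Gamma_j(x,\theta_j)$. Then, whenever $|v|^2\le K(1+V(x))$,

$$|U_n(x)|\le K(1+V(x)),\qquad|U_n(x+\mu v)-U_n(x)|\le K\mu(1+V(x)).\tag{4.2}$$

The first bound follows from (4.1) and (A3)(c). For the second, let $\phi(t)$ be a partial sum of the series for $U_n(x+tv)$. Since $V(x+v)\le K(1+V(x))$, the quantities $|\phi(0)|$, $|\phi(1)|$ and $\sup|\phi''|$ are all at most $K(1+V(x))$. The mean value theorem gives $|\phi'|\le|\phi(1)-\phi(0)|+\sup|\phi''|$ on $[0,1]$, which proves (4.2).

Taylor's formula and (A3)(c) give

$$V(x_{n+1})\le(1-\lambda_0\mu)V(x_n)+\mu\Gamma_n(x_n,\theta_n)+K\mu^2(1+V(x_n)).$$

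Also $E_n[\Gamma_n(x_n,\theta_n)+U_{n+1}(x_n)]=U_n(x_n)$. Put $Y_n=V(x_n)+\mu U_n(x_n)$. By (4.2), for small $\mu$,

$$E_nY_{n+1}\le Y_n-\lambda_0\mu V(x_n)+K\mu^2(1+V(x_n))\le\big(1-\tfrac34\lambda_0\mu\big)Y_n+K\mu^2.$$

Take expectations, iterate, and use $V(x_n)\le2Y_n+K\mu$. □

As in [15], suppose next that for a positive definite matrix $A_0$,

$$V(x)=(x-x_*)'A_0(x-x_*)+o(|x-x_*|^2).\tag{4.3}$$

Choose integers $N_\mu$ with $(1-\lambda_0\mu/2)^{N_\mu}\le K\mu$. This forces $\mu N_\mu\to\infty$. Put $u_n=(x_n-x_*)/\sqrt\mu$.

**Corollary 1** *Under* (A1)–(A3) *and* (4.3), *there is $K$ such that for every $R>0$,*

$$\limsup_{\mu\to0}\ \sup_{n\ge2N_\mu/3}P(|u_n|>R)\le K/R^2.$$

*Proof* Since $(1-\frac34\lambda_0\mu)^{2/3}\le1-\frac12\lambda_0\mu$, Theorem 2 gives $EV(x_n)\le K\mu$ for these $n$. By Markov's inequality, it suffices to show that $V(x)\ge c\min(|x-x_*|^2,1)$ for some $c>0$. By (4.3) and the growth of $V$, this holds if $x_*$ is the only zero of $V$.

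Suppose $z$ is another zero. Take a small sphere about $x_*$ on which $V>0$, with $z$ outside it. The flow of the ODE fixes $x_*$, and up to time $t$ it reduces $V$ at least by the factor $e^{-\lambda_0t}$. The orbit of $z$ therefore stays in $\{V=0\}$ and never meets the sphere. So the image of the segment $[x_*,z]$ always crosses the sphere, while $V\le Ke^{-\lambda_0t}$ on that image. This is impossible for large $t$. □

### 4.2 Diffusion limit

Put $u^\mu(t)=u_{N_\mu+\lfloor t/\mu\rfloor}$, $A=\overline f_x(x_*)$ and $g_k(i)=f(x_*,\xi_k,i)$. Extend $\{\xi_n\}$ to a two-sided stationary sequence, and let $\mathcal I$ be its invariant $\sigma$-algebra. Define

$$\Sigma=\sum_{r\in\mathbb Z}\ \sum_{i,j}\pi_r(i,j)\,E[g_0(i)g_r(j)'\mid\mathcal I].\tag{4.4}$$

The proof of Lemma 3 shows that this series converges and that $\Sigma$ is nonnegative definite. If the noise is ergodic, $\Sigma$ is nonrandom. Let $w$ be a two-sided standard Brownian motion independent of $\Sigma$.

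**Theorem 3** *Assume* (A1)–(A3) *and* (4.3), *and suppose that the eigenvalues of $A$ have negative real parts. Then $u^\mu(\cdot)$ converges weakly in $D([0,\infty):\mathbb R^d)$ to*

$$u(t)=\int_{-\infty}^te^{A(t-s)}\Sigma^{1/2}\,dw(s),$$

*the stationary solution of $du=Au\,dt+\Sigma^{1/2}dw$.*

*Remark 2* Condition (A4) of [15], which assumes an invariance principle, is not needed. Neither is the restriction $\varepsilon=\mu^{1/2+\Delta}$. The matrix $\Sigma_w$ of [15, (4.16)] is obtained from (4.4) by replacing $\pi_r(i,j)$ with $\nu_i\nu_j$ and dropping the conditioning. The published limit equation is therefore correct exactly when $\Sigma=\Sigma_w$ almost surely. This holds, for example, when the noise is ergodic and $g_k(i)$ does not depend on $i$.

We use the martingale invariance principle [3, Theorem 7.1.4] in the following form. For each $\mu$ let $\{D_n\}$ be martingale differences, bounded by a common constant. If $\mu\sum_{n<t/\mu}D_nD_n'\to tC$ in probability for every $t$, with $C$ nonrandom, then $\sqrt\mu\sum_{n<t/\mu}D_n$ converges weakly, as a process in $t$, to $C^{1/2}w$.

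**Lemma 3** *Assume* (A1)–(A3). *For any integers $m=m(\mu)\ge0$, the process*

$$W^\mu(t)=\sqrt\mu\sum_{k=m}^{m+\lfloor t/\mu\rfloor-1}g_k(\theta_k)$$

*converges weakly to $\Sigma^{1/2}w$.*

*Proof* The noise is stationary and independent of the chain, and Lemma 1 is uniform in the initial law. We may therefore take $m=0$. Let $\mathcal G_n=\sigma(\xi_k:k<n)$, and recall that each $\mathcal G_n$ contains $\mathcal I$ up to null sets. For $l\ge0$ put

$$b_{n,l}(i)=E[g_{n+l}(i)\mid\mathcal G_n],\qquad\Delta_{n,l}(i)=E[g_{n+l}(i)\mid\mathcal G_{n+1}]-b_{n,l}(i).$$

By (4.1) at $x_*$ and Jensen's inequality, $\sum_l|E[g_l(i)\mid\xi_{-q},\dots,\xi_{-1}]|\le K$ for every $q$. Let $q\to\infty$. Martingale convergence and Fatou's lemma give $\sum_l|b_{n,l}(i)|\le K$, and hence $\sum_l|\Delta_{n,l}(i)|\le K$.

With $\rho_n=\sum_lb_{n,l}(\theta_{n+l})$, we have

$$D_n:=\sum_{l\ge0}\Delta_{n,l}(\theta_{n+l})=g_n(\theta_n)+\rho_{n+1}-\rho_n.$$

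The $D_n$ are bounded martingale differences for the filtration generated by $\mathcal G_n$ and the whole chain. Their scaled partial sums differ from $W^\mu$ by at most $K\sqrt\mu$. Moreover,

$$D_nD_n'=\sum_{l,k\ge0}\ \sum_{i,j}\Delta_{n,l}(i)\Delta_{n,k}(j)'\,I_{\{\theta_{n+l}=i,\ \theta_{n+k}=j\}}.$$

The $L^1$ norms of the terms are bounded by the summable array $E|\Delta_{0,l}(i)||\Delta_{0,k}(j)|$. Apply Lemma 1 and the ergodic theorem to each term. In $L^1$,

$$\mu\sum_{n<t/\mu}D_nD_n'\to t\sum_{l,k\ge0}\ \sum_{i,j}\pi_{k-l}(i,j)\,E[\Delta_{0,l}(i)\Delta_{0,k}(j)'\mid\mathcal I].\tag{4.5}$$

To identify this limit, note that $g_r(j)=\sum_{k\ge0}\Delta_{r-k,k}(j)$ in $L^2$, because $b_{0,k}(j)\to0$ boundedly. Terms with different first indices are orthogonal given $\mathcal I$. By stationarity,

$$E[g_0(i)g_r(j)'\mid\mathcal I]=\sum_{k-l=r}E[\Delta_{0,l}(i)\Delta_{0,k}(j)'\mid\mathcal I].$$

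So the limit in (4.5) is $t\Sigma$.

Finally, condition on $\mathcal G_0$, which makes $\Sigma$ nonrandom and preserves the martingale property. Every sequence $\mu\to0$ has a subsequence along which (4.5) holds under almost every conditional law, first for rational $t$ and then, by boundedness, for all $t$. Apply the martingale invariance principle under these laws and integrate. □

*Proof of Theorem 3* Fix $S,T>0$, and start the analysis earlier, at $m=N_\mu-\lfloor S/\mu\rfloor$. For small $\mu$ we have $m\ge2N_\mu/3$, so Corollary 1 applies to $u_m$. Let $h(u,\xi,i)=f_x(x_*,\xi,i)u$. By (A3)(b),

$$\big|h(u,\xi,i)-s^{-1}[f(x_*+su,\xi,i)-f(x_*,\xi,i)]\big|\le Ks|u|^2\qquad(s>0).$$

Taking $s=1$ shows that $f_x(x_*,\cdot,\cdot)$ is bounded. Letting $s\to0$ shows that $h$ inherits (3.1) from $f$ and that $\overline h(u)=Au$. Taking $s=\sqrt\mu$ turns (2.1) into

$$u_{k+1}-u_k=\sqrt\mu\,g_k(\theta_k)+\mu h(u_k,\xi_k,\theta_k)+O(\mu^{3/2}|u_k|^2).\tag{4.6}$$

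Put $v^\mu(t)=u_{m+\lfloor t/\mu\rfloor}$ on $[0,S+T]$, and let $Z=|u_m|+\sup_{t\le S+T}|W^\mu(t)|$. By Corollary 1 and Lemma 3, $Z$ is bounded in probability. While $|u_k|\le\mu^{-1/2}$, the last two terms in (4.6) total at most $K\mu|u_k|$. Gronwall's inequality therefore gives $\sup|v^\mu|\le Ze^{K(S+T)}$ whenever the right side is at most $\mu^{-1/2}$. Thus $\sup|v^\mu|$ is bounded in probability.

Inside any fixed ball the steps (4.6) are $O(\sqrt\mu)$, so the $u_k$ form a slow sequence. Lemma 2 now yields

$$v^\mu(t)=u_m+W^\mu(t)+\int_0^tAv^\mu(s)\,ds+o(1),$$

where $o(1)\to0$ in probability, uniformly on $[0,S+T]$. Solving this linear equation gives

$$v^\mu(t)=e^{At}u_m+\Phi W^\mu(t)+o(1),\qquad\Phi W(t):=W(t)+\int_0^tAe^{A(t-s)}W(s)\,ds.$$

Now $u^\mu(t)=v^\mu(t+S_\mu)$, where $S_\mu=\mu\lfloor S/\mu\rfloor\to S$. By Lemma 3, the continuity of $\Phi$ and integration by parts, $\Phi W^\mu(\cdot+S_\mu)$ converges weakly on $[0,T]$ to

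$$u_S(t)=\int_{-S}^te^{A(t-s)}\Sigma^{1/2}\,dw(s).$$

Since $A$ is stable, there are $c,K>0$, independent of $S$, such that

$$\sup_{t\le T}|u^\mu(t)-\Phi W^\mu(t+S_\mu)|\le Ke^{-cS}|u_m|+o(1).$$

By Corollary 1, this difference vanishes in probability when first $\mu\to0$ and then $S\to\infty$. Also $u_S\to u$ uniformly on $[0,T]$ in probability as $S\to\infty$. These three facts are the hypotheses of the standard approximation theorem [1, Theorem 4.2], whose conclusion is that $u^\mu$ converges weakly to $u$. □

## 5 Examples and discussion

### 5.1 A local bound is needed

Take $d=m_0=1$ and $x_0=0$, and let the $\xi_n$ be independent and uniform on $[-1,1]$. Let $\psi$ be continuous, positive on $(1,2)$ and zero elsewhere. Define

$$f(x,\xi)=1+\xi^{-3}\psi(x/|\xi|),\qquad f(x,0)=1.$$

This function is continuous in $x$. For each $x$ it is bounded in $\xi$ and has mean $1$. So all the hypotheses stated in [15, Theorem 1] hold, with $\overline f=1$.

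We have $x_n=n\mu$ up to the first index $\tau$ at which $\tau\mu/2<|\xi_\tau|<\tau\mu$. While $n\mu\le 1$, the corresponding event at step $n$ has probability $n\mu/2$. Hence $\tau$ is of order $\mu^{-1/2}$ in probability. Given $\tau$, with $\tau\mu\le1$, the variable $Y=|\xi_\tau|/(\tau\mu)$ is uniform on $(1/2,1)$, and

$$|x_{\tau+1}-x_\tau-\mu|\ge\mu(\tau\mu)^{-3}\psi(1/Y).$$

The right side tends to infinity in probability, while $\tau\mu\to0$. Thus $x^\mu$ does not converge.

### 5.2 The chain contributes to the covariance

Take $d=1$, $m_0=2$ and $\varepsilon=\mu^{3/4}$. Let every entry of $P$ be $1/2$, and let $Q$ be any generator. Let the $\xi_n$ be independent fair signs, and put

$$f(x,\xi,i)=-x+(-1)^i\sin(\pi\xi/2),\qquad V(x)=x^2,\qquad x_0=x_*=0.$$

All hypotheses of [15, Theorem 4] hold. In its notation $\sigma_{B,ij}=(-1)^{i+j}$, so $\Sigma_w=0$. The asserted limit equation is $du=-u\,dt$, which forces $u(1)-e^{-1}u(0)=0$.

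In fact,

$$u_{n+1}=(1-\mu)u_n+\sqrt\mu\,(-1)^{\theta_n}\xi_n,$$

and the variables $(-1)^{\theta_n}\xi_n$ are again independent fair signs. Hence $u^\mu(1)-e^{-1}u^\mu(0)$ is asymptotically normal with variance $(1-e^{-2})/2$. This contradicts the asserted limit and agrees with (4.4), which gives $\Sigma=1$.

The error lies in [15, (4.19)], where $E(I_{\{\theta_k=i\}}-\nu_i)(I_{\{\theta_j=i\}}-\nu_i)$ is treated as small for all large $j$ and $k$. For $j=k$ it is close to $\nu_i(1-\nu_i)$.

### 5.3 Discussion

The two scales treat the chain differently. The mean dynamics involve only the stationary law $\nu$, whereas the fluctuations involve the two-time laws $\pi_r$. Consequently $\Sigma$ should replace $\Sigma_w$ wherever the stationary error covariance is computed from the diffusion limit. We have not treated the remarks in [15] on iterate averaging and differential inclusions.
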